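# Differentially Private Submodular Maximization with a Knapsack Constraint: Smaller Error at the Exact Ratio 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone submodular function of sensitivity $\Delta$ under a knapsack constraint (SMK) with $(\varepsilon,\delta)$-differential privacy. Zadicario and Milo obtain the ratio $1-1/e$ with additive error $\tilde O(\Delta k^{3/2}/\varepsilon)$, where $k$ is the largest size of a feasible set. They ask whether polynomially many queries allow a better dependence on $k$. We improve their bound while keeping the ratio exactly $1-1/e$. On $n$ elements, our first algorithm has error $\tilde O\big(\frac{\Delta}{\varepsilon}k_*^{3/2-\Omega(\log k_*/\log n)}\big)$, where $k_*\le k$ is the unknown size of an optimal solution. The exponent of $k$ therefore drops below $3/2$ whenever $n$ is polynomial in $k$. Our second algorithm has error $\tilde O(\Delta\sqrt{nk_*}/\varepsilon)$, which is optimal up to logarithmic factors when $n$ is nearly linear in $k_*$.

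## 1 Introduction

Selecting features, facilities or summaries under a budget often amounts to maximizing a monotone submodular function $f_D$ subject to a knapsack constraint. When $D$ consists of personal records, the selected set should be differentially private (DP). Privacy then costs an additive error on top of the ratio $1-1/e$.

Zadicario and Milo [21] gave a DP algorithm with this ratio, error $\tilde O(\Delta k^{3/2}/\varepsilon)$, and $\tilde O(n^3k)$ queries. Their error bound has two weaknesses. First, it pays a factor $\sqrt k$ for composing $k$ private greedy choices. They leave open whether this can be improved, even for a cardinality constraint. Second, $k$ describes the constraint and may be far larger than any useful solution.

**Example 1.1.** A study can afford ten informative medical tests. It can also afford $n/2$ nearly free questionnaire items that carry no information. Then $k\ge n/2$, although an optimal solution has ten elements.

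We address both weaknesses without lowering the ratio. This requirement matters because losing $\gamma$ in the ratio costs $\gamma f(\mathrm{OPT})$, which has no bound in terms of $n$, $\Delta$ and $\varepsilon$. Write $k_*=|\mathrm{OPT}|$.

**General ground sets.** We replace $k$ by $k_*$, which the algorithm is not told, and lower the exponent $3/2$. For $n\le k^a$, the error is at most $\tilde O(\Delta k^{3/2-1/(1000a)}/\varepsilon)$. See row (i) of Table 1.

**Small ground sets.** A second algorithm has error $\tilde O(\Delta\sqrt{nk_*}/\varepsilon)$. For $n=k^a$, its exponent is at most $(1+a)/2$, which reaches the optimal value $1$ at $a=1$. See row (ii).

**Table 1.** $(\varepsilon,\delta)$-DP algorithms for monotone SMK with failure probability $\beta$. Errors are in units of $\Delta/\varepsilon$. Factors polylogarithmic in $n/(\delta\beta)$ are omitted here and in $\tilde O$.

| Ratio | Additive error | Queries | Source | |
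|---|---|---|---|---|
| $1-1/e$ | $k_*^{3/2-\ln k_*/(1000\ln n)}$ | $n^3k$ | Theorem 4.1 | (i) |
| $1-1/e$ | $\sqrt{nk_*}$ | $\mathrm{poly}(n)$ | Theorem 4.2 | (ii) |
| $1-1/e$ | $k^{3/2}$ | $n^3k$ | [21] | (iii) |

## 2 Related Work

**Non-Private Monotone SMK.** Sviridenko [20] attained $1-1/e$ by enumerating triples. Pairs suffice [10, 15], and Jiang et al. [14] recently reduced the query count to $O(n^2)$. We use the pair enumeration of [10, 15], continuous greedy [5], and pipage rounding [2, 5]. Our time-weighted potential resembles the distorted objectives of [12].

**Differentially Private Submodular Maximization.** For decomposable objectives, error nearly linear in $k$ goes back to Gupta et al. [11]. For general objectives of bounded sensitivity, Mitrovic et al. [17] obtained $\tilde O(\Delta k^{3/2}/\varepsilon)$ under a cardinality constraint. Sadeghi and Fazel [18] treated knapsacks by perturbing the gradients of continuous greedy, with error at least linear in $n$. The closest work is [21], from which we take the idea of paying for the enumeration through generalized private selection [8]. The exponential mechanism [16] has error $O(\Delta k\log n/\varepsilon)$ but queries every feasible set.

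**Online Learning.** Streeter and Golovin [19] used no-regret learners to make greedy choices. Polynomial weights are classical; see [6]. In Section 6 we borrow the optimistic bias of Exp3.P [3].

**Lower Bounds.** Pure DP requires error $\Omega(k\log(n/k)/\varepsilon)$ [11]. Chaturvedi, Nguyen and Nguyen [7] show that an $(\varepsilon,\delta)$-DP algorithm with ratio $\varrho\ge4\delta/(e^\varepsilon-1)$ has error $\Omega(\varrho k\log(\varepsilon/\delta)/\varepsilon)$ when $n\ge k(e^\varepsilon-1)/\delta$. Both bounds concern cardinality constraints with $\Delta=1$. Taking $\delta=\varepsilon/10$ gives $\Omega(k/\varepsilon)$ already for $n\ge18k$, and this persists for smaller $\delta$.

## 3 Preliminaries

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and neighboring datasets $D,D'$. The sensitivity of a quantity is its largest change between neighbors. Adding $\mathrm{Lap}(s/\varepsilon)$ to a quantity of sensitivity $s$ is $\varepsilon$-DP, and privacy parameters add under adaptive composition [9].

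We also use the moment method of [1, 4] in the following form, proved in Appendix A.

**Lemma 3.1.** *Let $\varepsilon,\delta\in(0,1]$ and $\lambda=2\ln(2/\delta)/\varepsilon$. Consider an algorithm that releases a sequence of values. For neighbors $D,D'$, let $X_i$ be the log-ratio of the conditional densities of the $i$-th value under $D$ and $D'$. Let $\mathbb E_i$ be expectation under $D$ given the earlier values.*

1. *If, for all neighbors, $\sum_i\ln\mathbb E_ie^{\lambda X_i}\le\ln(2/\delta)$ with probability at least $1-\delta/2$ under $D$, then the algorithm is $(\varepsilon,\delta)$-DP.*
2. *If $|X_i|\le1/\lambda$ always, then $\ln\mathbb E_ie^{\lambda X_i}\le2\lambda^2\mathbb E_iX_i^2$.*

**Private Selection.** We need two known mechanisms.

**Theorem 3.2** (Report Noisy Max, RNM; see [9, 21]). *Given $m$ candidates with scores of sensitivity $s$, RNM with parameter $\varepsilon$ is $\varepsilon$-DP. With probability at least $1-\beta$, its output has score within $(2s/\varepsilon)\ln(m/\beta)$ of the maximum.*

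**Theorem 3.3** ([8]; the case $\tau=\gamma=1$ of the statement in [21, Appendix A]). *Let $\mathcal M_1,\dots,\mathcal M_G$ be $(\varepsilon,\delta)$-DP mechanisms with scored outputs. Draw $q\in[0,1]$ uniformly, run each mechanism independently with probability $q$, and return the output of highest score, if there is one. This procedure is $(3\varepsilon,G\delta)$-DP.*

**Submodular Functions and SMK.** The ground set $\mathcal N$ has $n\ge2$ elements. The costs $c(u)\in(0,B]$ and the budget $B$ are public, and $S$ is feasible if $c(S)\le B$. We have value-oracle access to a non-negative, monotone, submodular $f=f_D$, and write $f(u\mid S)=f(S+u)-f(S)$. Each value $f_D(S)$ has sensitivity $\Delta$. By rescaling, the proofs take $\Delta=1$. Arithmetic and sampling are exact.

In a subroutine with privacy parameter $\delta$, we put $\Lambda=C\ln(2n/\delta)$, where $C$ is a sufficiently large absolute constant.

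## 4 Challenges and Results

### 4.1 General Ground Sets

**Scores That All Move at Once.** One record can change every marginal gain by $\Omega(1)$, so each greedy choice leaks afresh. We instead score an element by its average marginal gain along short random walks, each made of $b$ samples from a distribution $y$. A bounded symmetric function cannot depend strongly on all $b$ samples. As a result, the scores move by only $O(b^{-1/2})$ in $L^2(y)$.

**A Changing Distribution.** This bound says nothing about elements that are rare under $y$. Exponential weights would retain their early perturbations and reveal them if those elements later became common. We use polynomial weights $Q^p$ with the decay $Q\mapsto Q-\ln Q$. Elements with small $Q$ then forget perturbations quickly, and each sample leaks less by a factor $b^{\Omega(1/p)}$.

**Long Solutions.** To compete with $k_*$ elements, the algorithm may have to select many more. We lower the target value slightly, so that a long run of selections earns a surplus over the usual $1-1/e$ trajectory. The surplus pays for a next phase with twice the error allowance, and logarithmically many phases suffice.

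**Main Result.** In both theorems, $\mathrm{OPT}$ may be any nonempty feasible set, and $k_*=|\mathrm{OPT}|$. The algorithms are given neither.

**Theorem 4.1.** *Let $f_D:2^{\mathcal N}\to\mathbb R_+$ be monotone and submodular with sensitivity $\Delta$, and let $\varepsilon,\delta,\beta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm that makes $\tilde O(n^3k)$ queries and returns a feasible $S$ such that, with probability at least $1-\beta$,*
$$f(S)\ge\Big(1-\frac1e\Big)f(\mathrm{OPT})-\tilde O\Big(\frac\Delta\varepsilon\,k_*^{\frac32-\frac{\ln k_*}{1000\ln n}}\Big).$$

The error term increases with $k_*$, so the theorem also holds with $k$ in its place. Our logarithmic factors are larger than those of [21]. Running both algorithms and choosing by RNM gives the smaller error up to a constant factor.

### 4.2 Small Ground Sets

**Noise in a Local Norm.** At a fractional point $x$, the gradient of the continuous extension has constant sensitivity in the norm $(\sum_ux_uv_u^2)^{1/2}$. We can therefore release it with noise of variance proportional to $1/x_u$ in coordinate $u$.

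**Step Size.** The exact ratio calls for very small steps, so each released gradient is very noisy. We choose directions by mirror descent, which accumulates the gradients. The number of steps then enters the error only logarithmically.

**Main Result.**

**Theorem 4.2.** *In the setting of Theorem 4.1, there is an $(\varepsilon,\delta)$-DP algorithm that makes $\mathrm{poly}(n,\log\frac1{\delta\beta})$ queries and returns a feasible $S$ such that, with probability at least $1-\beta$,*
$$f(S)\ge\Big(1-\frac1e\Big)f(\mathrm{OPT})-\tilde O\Big(\frac\Delta\varepsilon\sqrt{nk_*}\Big).$$

## 5 General Ground Sets

Theorem 4.1 follows from Lemmas 5.2 and 5.9. The proofs for this section are in Appendix B.

### 5.1 Residual Instances

A *guess* $(Y,r,\theta)$ consists of a pair $Y$ with $c(Y)<B$, a power of two $r$ with $4\le r<2k$, and a number $\theta\in\{\frac12\,1.1^{-i}:0\le i\le\lceil\log_{1.1}r\rceil\}$. With $B_Y=B-c(Y)$, it defines
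$$U=\{u\notin Y:c(u)\le\theta B_Y\},\qquad \bar c(u)=\frac{c(u)}{(1-\theta)B_Y}\le1,\qquad g(S)=f(Y\cup S).$$
Guesses with $U=\emptyset$ are discarded.

A set $S\subseteq U$ is *open* if $\bar c(S)\le1$, and *closed* otherwise. It is *admissible* if it is an open set plus at most one element. If $S$ is admissible, then $Y\cup S$ is feasible.

**Lemma 5.1.** *If $k_*\ge4$, there are a guess with $k_*\le r<2k_*$, a vector $z\in[0,1]^U$, and a number $V^*$ such that:*

1. *$0<\|z\|_1\le r$ and $\langle\bar c,z\rangle\le1$;*
2. *$\sum_uz_ug(u\mid S)\ge V^*-g(S)$ for all $S\subseteq U$;*
3. *$g(\emptyset)\le V^*\le f(\mathrm{OPT})\le r\,g(\emptyset)$;*
4. *$(1-\frac1e)V^*+\frac1eg(\emptyset)\ge(1-\frac1e)f(\mathrm{OPT})+\frac1{50}g(\emptyset)$.*

A *solver with error $E$* receives a guess and parameters $\varepsilon\le1$, $\delta\le1/4$. It is $(\varepsilon,\delta)$-DP and always returns an admissible set $S$. Moreover, suppose that $k_*\ge4$, that $f(\mathrm{OPT})\ge\max_uf(\{u\})$, and that the guess is the one from Lemma 5.1. Then, with probability at least $3/4$,
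$$g(S)\ge(1-1/e)f(\mathrm{OPT})-\tilde O(E(r)/\varepsilon).$$

**Lemma 5.2.** *A solver with error $E\ge1$ and at most $q$ queries yields an $(\varepsilon,\delta)$-DP algorithm for SMK with $\tilde O(n^2q+n^3)$ queries. With probability at least $1-\beta$, it has ratio $1-1/e$ and additive error $\tilde O(E(r)/\varepsilon)$, where $r$ is the power of two in $[k_*,2k_*)$.*

### 5.2 Private Ascent

Algorithm 1 increases a potential $H=H_D$ that has sensitivity at most $3$ on admissible sets. It receives an error allowance $d\ge d_{\min}$ and uses the parameters
$$b=\lceil r^{1/10}\rceil,\qquad p=\frac{4\ln n}{\ln b},\qquad \Gamma=b^{\frac1{2(p+1)}},\qquad A=4b^{3/2},\qquad \eta=200\ln n,$$
$$T=\lceil36p\eta^2A^2b^{1/4}\rceil,\qquad K=\Big\lceil128A^2\Lambda+\frac{80r}{Tb}\Big\rceil,\qquad d_{\min}=\frac{3\Lambda^8r^{3/2}}{\varepsilon\Gamma},\qquad \mu=\frac d{3r}.$$

Let $S$ be open and let $R$ be a sequence over $U$ of length $|R|$, with repetitions allowed. Put $h_S(R)=(H(S\cup R)-H(S))/\mu$ and
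$$\phi_S(R)=\begin{cases}\min\{A,\max\{0,\ h_S(R)+b-|R|\}\}&\text{if }S\cup R\text{ is open},\\0&\text{otherwise.}\end{cases}$$
We write $Ru$ for $R$ followed by $u$. Every RNM call in Algorithm 1 has parameter $\varepsilon_0=192\Lambda/(\mu b)$.

> **Algorithm 1: DP-Ascent**$(H,S_0,d,\varepsilon,\delta)$, where $S_0$ is open
>
> Set $S\leftarrow S_0$. Let $Q_1\in\mathbb R_+^U$ be the constant vector with $\|Q_1\|_{p+1}=T$. For each epoch $t=1,\dots,T$:
>
> 1. Let $y_t(u)=Q_t(u)^p/\|Q_t\|_p^p$. For each walk $w=1,\dots,K$:
>    - (a) Draw $u_1,\dots,u_b$ independently from $y_t$, and let $R_i=(u_1,\dots,u_i)$. Set $\tau\leftarrow b$ and $S^+\leftarrow S$.
>    - (b) For $i=0,\dots,b-1$, as long as $S\cup R_i$ is open, run RNM on $U\cup\{\bot\}$. The score of $\bot$ is $5A/8$. The score of $u$ is $h_S(R_iu)+A\cdot\mathbf 1[S\cup R_iu\text{ is closed}]$. If some $u\in U$ is returned, *jump*: set $\tau\leftarrow i$ and $S^+\leftarrow S\cup R_iu$, and end this loop.
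>    - (c) If there was no jump and $S\cup R_b$ is open, run RNM on "accept", with score $h_S(R_b)$, and "reject", with score $b/16$. On "accept", set $S^+\leftarrow S\cup R_b$.
>    - (d) For each $u\in U$, let $\ell_{t,w}(u)=\frac1b\sum_{i<\tau}[\phi_S(R_iu)-\phi_S(R_i)]$.
>    - (e) Set $S\leftarrow S^+$. If $S$ is closed, return it.
> 2. If at least $K/\sqrt b$ walks jumped, let $\ell_t=0$. Otherwise let $\ell_t=\frac1K\sum_w\ell_{t,w}$.
> 3. Coordinatewise, let $P_t=Q_t-\ln Q_t+\eta\ell_t$. Let $\nu_t^*$ solve $\|\max\{1,P_t+\nu_t^*\}\|_{p+1}=T$. Set $\nu_t=\nu_t^*+\mathrm{Lap}(1/\Lambda)$ and $Q_{t+1}=\max\{1,P_t+\nu_t\}$.
>
> Return $S$.

**Lemma 5.3.** *Algorithm 1 evaluates $H$ on $\tilde O(nr)$ sets, all admissible, and returns an admissible set.*

**Privacy Analysis.** We regard the samples, the RNM outcomes and the numbers $\nu_t$ as released. They determine the sets $S$ and the jumps. Fix neighbors $D,D'$, and use primes for quantities computed from $D'$ and the *same* released values. Let $s=6/\mu$, which bounds the sensitivity of $h_S$ and $\phi_S$, and let $\alpha=2s\eta$. Call a run *calm* if $|\nu_t-\nu_t^*|\le1$ for all $t$.

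**Lemma 5.4.** *Always $\|\ell_t-\ell_t'\|_\infty\le2s$. With probability at least $1-\delta/4$ under $D$, every completed epoch satisfies $\|\ell_t-\ell'_t\|_{L^2(y_t)}\le6s/\sqrt b$.*

The next lemma is the source of the saving $\Gamma$.

**Lemma 5.5.** *Always $\|P_t-P'_t\|_\infty\le T\alpha$ and $\|\ln(y_t/y_t')\|_\infty\le2pT\alpha$. In a calm run in which the event of Lemma 5.4 holds, $\|\ln(y_t/y'_t)\|_{L^2(y_t)}\le96p\alpha/\Gamma$ for every $t$.*

**Lemma 5.6.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

**Utility Analysis.** Despite the decay, the weights have small enough regret.

**Lemma 5.7.** *In a calm run that completes all epochs, $\sum_t(\ell_t(u)-\langle y_t,\ell_t\rangle)\le T/4$ for every $u\in U$.*

**Lemma 5.8.** *Suppose there are a distribution $\pi$ on $U$ and a number $H^*$ such that*
$$\mathbb E_{u\sim\pi}H(X+u)\ge H(X)+\mu\quad\text{for all open }X\text{ with }H(X)\le H^*.\tag{1}$$
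*Then, with probability at least $1-\delta$, the output $S$ satisfies one of the following:*

- *(a) $S$ is open and $H(S)\ge H(S_0)+5d$;*
- *(b) $H(S)\ge H^*-d$;*
- *(c) $S$ is closed and $H(S)\ge H(S_0)-d$.*

### 5.3 The Solver

For a target $V$, define
$$\Psi_V(S)=V-e^{\bar c(S)-1}\big(V-g(S)\big).$$
This is the value reached at cost $1$ if the gap $V-g(S)$ continues to decay at unit rate. On admissible sets it has sensitivity at most $e$.

> **Algorithm 2: DP-Ascent-Search**
>
> Let $J=\lceil\log_2(602r)\rceil$ and $(\varepsilon',\delta')=(\varepsilon,\delta)/(J^2+J+2)$. Compute $d_{\min}$ for $(\varepsilon',\delta')$.
>
> 1. Set $d=\max\{d_{\min},\,(g(\emptyset)+\mathrm{Lap}(1/\varepsilon'))/600\}$, $\ lo=0$, and $hi=602r$.
> 2. While $hi-lo>1$:
>    - (a) Let $m=\lfloor(lo+hi)/2\rfloor$, $V=md$, and $S_0=\emptyset$.
>    - (b) For $j=0,\dots,J-1$, as long as $S_j$ is open, let $d_j=2^jd$ and $S_{j+1}=\text{DP-Ascent}(\Psi_{V-d_j},S_j,d_j,\varepsilon',\delta')$.
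>    - (c) If $\max_jg(S_j)-\Psi_V(\emptyset)+\mathrm{Lap}(2/\varepsilon')\ge-5d$, set $lo=m$. Otherwise set $hi=m$.
> 3. Return one of the sets produced, chosen by RNM with score $g$ and parameter $\varepsilon'$.

**Lemma 5.9.** *Algorithm 2 makes $\tilde O(nr)$ queries and is a solver with error $E(r)=r^{3/2-\ln r/(1000\ln n)}$.*

## 6 Small Ground Sets

Theorem 4.2 follows from Lemma 5.2 and the three lemmas below, which are proved in Appendix C.

For $x\in\mathbb R_+^U$, let $R(x)$ contain each $u$ independently with probability $1-e^{-x_u}$. Put $F(x)=\mathbb E\,g(R(x))$, so that $\partial_uF(x)=\mathbb E\,g(u\mid R(x))$. Define
$$\mathcal P=\{y\in[0,1]^U:\langle\bar c,y\rangle\le1\},\qquad \mathrm{KL}(z\|y)=\sum_u\Big(z_u\ln\frac{z_u}{y_u}-z_u+y_u\Big).$$
This section and Appendix C use new values for the parameters:
$$\varepsilon'=\varepsilon/3,\qquad\sigma=\Lambda/\varepsilon',\qquad d_{\min}=6\sigma\Lambda^{3/2}\sqrt{nr},\qquad T=\lceil n^4\Lambda^2\rceil,\qquad w_t=(1+1/T)^{t-1-T}.$$

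> **Algorithm 3: DP-Mirror-Greedy**
>
> 1. Set $d$ as in Step 1 of Algorithm 2. Let $\eta=r\Lambda/d$, $x_0=\mathbf 1/T$, and $y_1=\mathbf 1/n$.
> 2. For $t=1,\dots,T$:
>    - (a) Let $x_t=x_{t-1}+y_t/T$. Draw $T$ independent copies of $R(x_t)$, and let $\tilde\nabla_{t,u}$ be the average of $g(u\mid R)$ over them.
>    - (b) Let $v_{t,u}=\sigma^2/(Tx_{t,u})$ and draw independent $\xi_{t,u}\sim N(0,v_{t,u})$. Set $\ell_t=w_t\tilde\nabla_t/T+\xi_t+\eta v_t$.
>    - (c) Let $y_{t+1}$ minimize $\mathrm{KL}(y\,\|\,y_te^{\eta\ell_t})$ over $y\in\mathcal P$, where the product is coordinatewise.
> 3. Let $q_u=1-e^{-(x_{T,u}-x_{0,u})}$. Round $q$ independently $T$ times as follows. While two coordinates $u,u'$ are fractional, take a mean-zero random step along $\mathbf e_u/\bar c(u)-\mathbf e_{u'}/\bar c(u')$ to one of the two ends of this line in $[0,1]^U$. Then take the support.
> 4. Return one of the $T$ sets, chosen by RNM with score $g$ and parameter $\varepsilon'$.

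**Lemma 6.1.** *Algorithm 3 makes $O(nT^2)$ queries and returns an admissible set.*

**Privacy Analysis.** Bessel's inequality gives the local sensitivity bound described in Section 4.2.

**Lemma 6.2.** *Algorithm 3 is $(\varepsilon,\delta)$-DP.*

**Utility Analysis.** The noise enters the regret through $\sum_t\langle y_t,v_t\rangle$, which telescopes to $\tilde O(\sigma^2n)$.

**Lemma 6.3.** *Algorithm 3 is a solver with error $E(r)=\sqrt{nr}$.*

## 7 Conclusion

At the exact ratio $1-1/e$, the error of private SMK can be bounded in terms of the size of the optimum, and the exponent $3/2$ is not optimal on polynomial-size ground sets.

We have not closed the gap to the lower bound unless $n$ is nearly linear in $k_*$. The constant $1/1000$ is small and has not been optimized. The saving in the exponent is only a constant factor once $\log n=\Omega(\log^2k_*)$, so an exponent below $3/2$ for all $n$ remains open. It is also open whether our error bounds are compatible with the $O(n^2)$ queries of [14].

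## A Composition

**Proof of Lemma 3.1.** The variable $\exp(\lambda\sum_iX_i-\sum_i\ln\mathbb E_ie^{\lambda X_i})$ has mean $1$. By Markov's inequality, it is at most $2/\delta$ with probability at least $1-\delta/2$. Under the hypothesis of part 1, we therefore have $\sum_iX_i\le2\ln(2/\delta)/\lambda=\varepsilon$ with probability at least $1-\delta$. This implies $(\varepsilon,\delta)$-DP.

For part 2, use $e^x\le1+x+x^2$ for $|x|\le1$, and note that $\lambda\ge1$. Since $\mathbb E_ie^{-X_i}=1$, we get $\mathbb E_iX_i\le\mathbb E_iX_i^2$. Hence $\mathbb E_ie^{\lambda X_i}\le1+(\lambda+\lambda^2)\mathbb E_iX_i^2$. ∎

Below we take union bounds over $\mathrm{poly}(n,\Lambda)$ events, each of probability $O(ne^{-\Lambda})$. For large $C$, such a union has probability at most $\delta/4$.

## B Proofs from Section 5

### B.1 Residual Instances

**Proof of Lemma 5.1.** Let $Y=\{a,a'\}$ be a pair of largest value in $\mathrm{OPT}$. As in [10], every $o\in\mathrm{OPT}\setminus Y$ satisfies
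$$2f(o\mid Y)\le f(o\mid\{a\})+f(o\mid\{a'\})\le2f(Y)-f(\{a\})-f(\{a'\})\le f(Y).$$
Let $r$ be the power of two in $[k_*,2k_*)$. Then $f(\mathrm{OPT})\le rf(Y)$.

Let $o_1,o_2$ be the two most expensive elements of $\mathrm{OPT}\setminus Y$, with $c(o_1)\ge c(o_2)$. Then $c(o_2)\le B_Y/2$. Choose the smallest allowed $\theta$ with $\theta B_Y\ge c(o_2)$, so that $I=\mathrm{OPT}\setminus(Y+o_1)$ lies in $U$.

Obtain a random set $I'$ from $I$ by deleting $o_2$ with probability $0.1$. Put $z_u=\Pr[u\in I']$ and $V^*=\mathbb E\,g(I')$. Parts 2 and 3 and the bound on $\|z\|_1$ follow from monotonicity and submodularity.

If $\theta$ is the smallest value of its grid, then $\theta\le1/(2r)$ and $c(I)\le B_Y/2\le(1-\theta)B_Y$. Otherwise $\theta B_Y<1.1c(o_2)$, and
$$\langle c,z\rangle\le B_Y-c(o_1)-0.1c(o_2)\le(1-\theta)B_Y.$$
This proves part 1. Finally, $V^*\ge f(\mathrm{OPT})-0.55f(Y)$ and $1/e-0.55(1-1/e)>1/50$, which gives part 4. ∎

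**Proof of Lemma 5.2.** Let $G=\tilde O(n^2)$ be a positive upper bound on the number of guesses. Put $m=\lceil4\ln(2/\beta)\rceil$, $\varepsilon_1=\varepsilon/(12m)$, and $\delta_1=\delta/(4mG)$.

For each guess, define a mechanism that runs the solver with $(\varepsilon_1,\delta_1)$ and outputs $Y\cup S$ with score $g(S)+\mathrm{Lap}(1/\varepsilon_1)$. Apply Theorem 3.3 to these mechanisms, $m$ times independently. Then run RNM with score $f$ and parameter $\varepsilon/2$ on the resulting sets together with all feasible sets of size at most three. The total privacy cost is $(6m\varepsilon_1+\varepsilon/2,\ mG\delta_1)$, which is within $(\varepsilon,\delta)$. The query bound is immediate.

With probability at least $1-\beta/2$, the final RNM loses $\tilde O(1/\varepsilon)$. This settles the cases where $k_*\le3$ or a singleton is worth more than $\mathrm{OPT}$.

In the remaining case, consider one repetition. With probability at least $\frac12\cdot\frac34$, the guess of Lemma 5.1 is run and its solver succeeds. With probability at least $7/8$, all score noises have magnitude at most $\ln(8G)/\varepsilon_1$. So the repetition returns a set of the required value with probability at least $1/4$. All $m$ repetitions fail with probability at most $\beta/2$. ∎

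### B.2 Parameters and Query Complexity

Put $\omega=n^{1/p}=b^{1/4}$ and $L=TKb$. In this appendix, constants in $O(\cdot)$ do not depend on $C$.

Since $4\le r\le2n$, we have $2\le b\le\min\{n,2r^{1/10}\}$ and $4\le p\le6\ln n$. Also $4b\le A\le3r$; for $r\le1024$ this uses $b=2$. The definition of $T$ gives $\ln(T+1)\le19+7\ln n$, so
$$\eta\ge4\big(5+\ln(T+1)\big).\tag{2}$$
From $p+1\le5p/4$ and $p\ge 4$,
$$r^{\ln r/(1000\ln n)}\le b^{\ln b/(10\ln n)}\le\Gamma\le b^{1/10}.\tag{3}$$

Next, $p,\eta\le\Lambda$, so $T=O(\Lambda^3b^{13/4})$, $\alpha=O(\Lambda/\mu)$, and $80r\le L=O(\Lambda^4r)$. Moreover $b^{39/4}\Gamma^2\le b^{10}=O(r)$. As $\mu\ge\Lambda^8\sqrt r/(\varepsilon\Gamma)$, these bounds give
$$L\Big(\frac{p\alpha}\Gamma\Big)^2+L\varepsilon_0^2+T(\Lambda T\alpha)^2=O\Big(\frac{\Lambda^{13}r}{\mu^2\Gamma^2}\Big)=O\Big(\frac{\varepsilon^2}{\Lambda^3}\Big).\tag{4}$$
In particular, $pT\alpha\le1/2$.

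The function $N_t(\nu)=\sum_u\max\{1,P_t(u)+\nu\}^{p+1}$ is continuous, and it is strictly increasing where it exceeds $|U|$. Since $T^{p+1}>n$, the root $\nu_t^*$ exists and is unique. All entries of every $Q_t$ are at least $1$.

In a calm run, $Q_t$ is within $1$ in each coordinate of a non-negative vector $\hat Q_t$ with $\|\hat Q_t\|_{p+1}=T$. Hence $T/2\le\|Q_t\|_{p+1}\le2T$. Comparing norms,
$$\|Q_t\|_\infty\le T+1,\qquad\|Q_t\|_p\ge T/2,\qquad\|Q_t\|_p^p\le\omega(2T)^p.\tag{5}$$

**Proof of Lemma 5.3.** The algorithm evaluates $H$ only on open sets $S\cup R_i$ and their one-element extensions. There are $O(nL)$ of these, and the output is one of them. ∎

### B.3 Privacy Analysis

**Proof of Lemma 5.4.** Condition on everything released before a given walk. This fixes $S$, $y=y_t$, and $\psi=\phi_S-\phi'_S$. The function $\psi$ is symmetric in its arguments, vanishes on the empty sequence, and satisfies $|\psi|\le s$. The first claim follows.

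Consider the difference of scores without stopping at a jump:
$$\chi_w(u)=\frac1b\sum_{i=0}^{b-1}[\psi(R_iu)-\psi(R_i)].$$
Let $\psi_i(u)=\mathbb E\,\psi(R_{i-1}u)$ and $m_i=\mathbb E\,\psi(R_i)$. The conditional mean of $\chi_w$ is
$$\bar\chi_w=\frac1b\sum_{i=1}^b(\psi_i-m_i)+\frac{m_b}b.$$

We bound it by Hoeffding's projection argument [13]. By symmetry, for each $j\le i$, the variable $\psi_i(u_j)-m_i$ is the orthogonal projection of $\psi(R_i)$ onto the mean-zero functions of $u_j$. These $i$ subspaces are mutually orthogonal. Thus $i\|\psi_i-m_i\|_{L^2(y)}^2\le s^2$, and
$$\|\bar\chi_w\|_{L^2(y)}\le\frac sb\sum_{i=1}^bi^{-1/2}+\frac sb\le\frac{3s}{\sqrt b}.$$

We have $|\chi_w|\le2s$. By the Azuma–Hoeffding inequality, for each epoch and each $u$,
$$\Pr\Big[\Big|\frac1K\sum_w(\chi_w-\bar\chi_w)(u)\Big|>\frac s{\sqrt b}\Big]\le2e^{-K/(8b)}\le2e^{-\Lambda}.$$
Here and below, martingale differences after the algorithm halts are set to zero. Take a union bound over epochs and elements.

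If an epoch has at least $K/\sqrt b$ jumps, then $\ell_t=\ell'_t=0$. Otherwise, note that $\ell_{t,w}-\ell'_{t,w}$ equals $\chi_w$ on walks without a jump and is within $2s$ of it on the others. So $\ell_t-\ell_t'$ is within $2s/\sqrt b$ of $\frac1K\sum_w\chi_w$ in every coordinate. The three bounds add up to $6s/\sqrt b$. ∎

**Proof of Lemma 5.5.** Coordinatewise, let $x_t=|Q_t-Q'_t|$ and $\rho_t=|\ell_t-\ell'_t|/(2s)\in[0,1]$. The map $q\mapsto q-\ln q$ is $1$-Lipschitz on $[1,\infty)$, and both computations use the same $\nu_t$. By induction, $x_t\le(t-1)\alpha$ and $|P_t-P'_t|\le t\alpha$. In particular $x_t\le1/2$, so $Q_t/2\le Q'_t\le2Q_t$.

Let $\zeta=p\ln(Q_t/Q'_t)$. Then
$$\ln(y_t/y'_t)=\zeta+\ln\mathbb E_{y_t}e^{-\zeta},\qquad|\zeta|\le\min\{pT\alpha,\ 2px_t/Q_t\}.$$
This gives the uniform bound. Since $|\zeta|\le1$, we also have $|\ln\mathbb E_{y_t}e^{-\zeta}|\le2\mathbb E_{y_t}|\zeta|$. Therefore
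$$\|\ln(y_t/y'_t)\|_{L^2(y_t)}\le6p\,\|x_t/Q_t\|_{L^p(y_t)}=6p\,\frac{\|x_t\|_p}{\|Q_t\|_p}.\tag{6}$$

It remains to bound $\|x_t\|_p$. The derivative of $q-\ln q$ is $1-1/q$, so
$$x_{t+1}\le\Big(1-\frac1{2Q_t}\Big)x_t+\frac1{2Q_t}\cdot2Q_t\alpha\rho_t.$$
The right side is a convex combination. Raising it to the power $p+1$ gives
$$x_{t+1}^{p+1}\le x_t^{p+1}+2^p\alpha^{p+1}Q_t^p\rho_t^2.$$
By Lemma 5.4 and (5), $\sum_uQ_t(u)^p\rho_t(u)^2\le\omega(2T)^p\cdot9/b$. Summing over elements and earlier epochs,
$$\|x_t\|_{p+1}^{p+1}\le(4\alpha T)^{p+1}\,\frac{9\omega}{4b}.$$
Hölder's inequality gives $\|x_t\|_p\le\omega^{1/(p+1)}\|x_t\|_{p+1}$. As $\omega^2=\sqrt b$,
$$\|x_t\|_p\le4\alpha T\Big(\frac9{4\sqrt b}\Big)^{1/(p+1)}\le\frac{8\alpha T}\Gamma.$$
Substitute this and $\|Q_t\|_p\ge T/2$ into (6). ∎

**Proof of Lemma 5.6.** There are three kinds of released values.

- At most $2L$ RNM outcomes, each with $|X_i|\le\varepsilon_0$.
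- At most $T$ numbers $\nu_t$. Monotonicity of $N_t$ gives $|\nu_t^*-{\nu_t^*}'|\le\|P_t-P'_t\|_\infty$, so each has $|X_i|\le\Lambda T\alpha$.
- At most $L$ samples, each with $|X_i|\le2pT\alpha$.

Since $\lambda\le\Lambda/\varepsilon$, (4) shows that $|X_i|\le1/\lambda$ always. With probability at least $1-\delta/2$, the run is calm and the event of Lemma 5.4 holds. In that case, Lemma 5.5 and (4) give
$$2\lambda^2\sum_i\mathbb E_iX_i^2=O(1/\Lambda)\le\ln2.$$
Lemma 3.1 completes the proof. ∎

### B.4 Utility Analysis

**Proof of Lemma 5.7.** Fix $t$, and write $Q=Q_t$ and $Z=\|Q\|_p^p$. Let $\nu=-\eta\langle y_t,\ell_t\rangle-3$. We first show that $\nu_t^*\ge\nu$.

The vector $a=\eta\ell_t+\nu$ satisfies $\langle y_t,a\rangle=-3$. Since $|\ell_t|\le A$, it also satisfies $|a|\le W:=3\eta A$. We have $P_t+\nu\le Q+a$ and $|U|\le Z$, so Taylor's theorem gives
$$N_t(\nu)\le Z+\sum_u|Q+a|^{p+1}\le Z+\sum_uQ^{p+1}-3(p+1)Z+\frac{(p+1)p}2W^2\sum_u(Q+W)^{p-1}.$$
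By (5), $\|Q\|_p\ge T/2\ge2pW^2\omega$. Hence $\|Q+W\|_p\le(1+1/p)\|Q\|_p$, and Hölder's inequality gives
$$\sum_u(Q+W)^{p-1}\le\omega\|Q+W\|_p^{p-1}\le\frac{e\,\omega Z}{\|Q\|_p}\le\frac{eZ}{2pW^2}.$$
The second-order term is therefore at most $(p+1)Z$, and
$$N_t(\nu)\le\sum_uQ^{p+1}-(p+1)Z\le\sum_u\hat Q_t^{p+1}=T^{p+1}.$$
The second inequality uses convexity and $\hat Q_t\ge Q-1$. So $\nu^*_t\ge\nu$.

In a calm run, it follows that
$$Q_{t+1}(u)\ge Q_t(u)-\ln(T+1)+\eta\big(\ell_t(u)-\langle y_t,\ell_t\rangle\big)-4.$$
Sum over $t$, and use $Q_{T+1}(u)-Q_1(u)\le T$ and (2). ∎

**Proof of Lemma 5.8.** *The good event.* Within a walk, the event $\{i<\tau\}$ is independent of $u_{i+1}$. Also $\phi_S(R_0)=b$. Telescoping shows that
$$M_{t,w}=\langle y_t,\ell_{t,w}\rangle+1-\phi_S(R_\tau)/b$$
has mean zero given the earlier walks. Moreover $|M_{t,w}|\le2A$. By Azuma–Hoeffding, Theorem 3.2 and the Laplace tail bound, the following hold together with probability at least $1-\delta$:

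- the run is calm;
- every RNM call returns a score within $b/16$ of the maximum;
- $\frac1K\sum_wM_{t,w}\le1/4$ in every completed epoch.

Assume they do. Then a jump has score at least $A/2$. If $\bot$ is returned, all elements have score at most $3A/4$. An accepted walk has $h_S(R_b)\ge0$, and a rejected one has $h_S(R_b)\le b/8$.

Thus $H(S)$ never decreases, except that a jump to a closed set may lose $\mu A/2\le d$. Such a jump gives outcome (c). Suppose now that neither (b) nor (c) holds. Then all epochs are completed, and every current set $S$ is open with $H(S)<H^*-\mu A$.

*The scores favor $\pi$.* We claim that $\langle\pi,\ell_{t,w}\rangle\ge0$. Fix $i<\tau$. If $S\cup R_i$ is closed, the $i$-th term of $\ell_{t,w}$ vanishes.

Otherwise, the tests at indices $0,\dots,i$ all returned $\bot$. In particular $h_S(R_i)\le A$, so (1) applies to $S\cup R_i$. For every $u$,
$$\phi_S(R_iu)\ge\max\{0,\ h_S(R_iu)+b-i-1\}.$$
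Indeed, if $S\cup R_iu$ is open, then $h_S(R_iu)+b\le A$, so the cap is inactive. If it is closed, then $h_S(R_iu)\le-A/4\le-b$, so the right side is zero. Jensen's inequality and (1) now give
$$\mathbb E_{u\sim\pi}\phi_S(R_iu)\ge\max\{0,\ h_S(R_i)+b-i\}\ge\phi_S(R_i).$$
This proves the claim. Averaging Lemma 5.7 over $u\sim\pi$ yields $\sum_t\langle y_t,\ell_t\rangle\ge-T/4$.

*The scores are realized.* Call $(H(S^+)-H(S))/\mu$ the gain of a walk. Every gain is non-negative and at least $\phi_S(R_\tau)/2-b/16$, by the following cases.

- A jump gains at least $A/2$.
- An accepted walk gains at least $\phi_S(R_b)$.
- In all other cases $\phi_S(R_b)\le b/8$.

In an epoch with fewer than $K/\sqrt b$ jumps, the bound on $\sum_wM_{t,w}$ shows that the total gain is at least
$$Kb\Big(\frac5{16}+\frac12\langle y_t,\ell_t\rangle\Big).$$
In any other epoch, $\ell_t=0$ and the jumps alone gain at least $2Kb$, so the same bound holds. Summing over epochs, the total gain is at least $3L/16\ge15r$. So $H$ increases by at least $15r\mu=5d$, which is outcome (a). ∎

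### B.5 The Solver

**Proof of Lemma 5.9.** The search has at most $J$ iterations, so there are at most $J^2+J+2$ private calls. Privacy, admissibility and the query bound follow from Lemmas 5.3 and 5.6.

Take the guess of Lemma 5.1. With probability at least $1-\delta\ge3/4$, the following all hold: the Laplace noises in Steps 1 and 2(c) have magnitude at most $d_{\min}$; the final RNM loses at most $d_{\min}$; and every call satisfying (1) has one of the outcomes in Lemma 5.8. Assume this. Then
$$g(\emptyset)\le601d,\qquad d\le d_{\min}+g(\emptyset)/600.\tag{7}$$

*Condition (1).* Let $\pi_u\propto z_ue^{-\bar c(u)}$. The normalizing constant is at most $r$. Let $V'\le V^*$, and let $X$ be open with $\Psi_{V'}(X)\le V'$, which means $g(X)\le V'$. For every $u$,
$$e^{-\bar c(u)}\big[\Psi_{V'}(X+u)-\Psi_{V'}(X)\big]\ge e^{\bar c(X)-1}\big[g(u\mid X)-\bar c(u)(V'-g(X))\big].$$
For $u\notin X$, this follows from $1-e^{-\bar c(u)}\le\bar c(u)$. For $u\in X$, the left side is zero and the right side is non-positive.

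Multiply by $z_u$ and sum. By parts 1 and 2 of Lemma 5.1,
$$\mathbb E_{u\sim\pi}\Psi_{V'}(X+u)-\Psi_{V'}(X)\ge\frac{V^*-V'}{3r}.$$
So if $V\le V^*$, the $j$-th call satisfies (1) with $H^*=V-d_j$.

*One iteration.* We show that if $V\le V^*$, then
$$\max_jg(S_j)\ge\Psi_V(\emptyset)-4d.\tag{8}$$
Since $\Psi_V(\emptyset)$ is a convex combination of $V$ and $g(\emptyset)$, this is clear if some $g(S_j)>V$. So assume $g(S_j)\le V$, and hence $\Psi_V(S_j)\le V$, for all $j$.

On open sets, $\Psi_V-d_j\le\Psi_{V-d_j}\le\Psi_V$. Outcome (a) therefore raises $\Psi_V$ by at least $4d_j$. If the first $j$ calls have outcome (a), then
$$\Psi_V(S_j)\ge\Psi_V(\emptyset)+4(2^j-1)d.\tag{9}$$
For $j=J$, the right side exceeds $602rd\ge V$. So there is a first index $j<J$ whose call does not have outcome (a).

In outcome (b), $g(S_{j+1})\ge V-(1+e)d_j$. In outcome (c), $S_{j+1}$ is closed, so
$$g(S_{j+1})\ge\min\{V-d_j,\ \Psi_{V-d_j}(S_{j+1})\}\ge\Psi_V(S_j)-2d_j.$$
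In both cases $g(S_{j+1})\ge\Psi_V(S_j)-4d_j$. Together with (9), this proves (8).

*The search.* By (8), the test in Step 2(c) passes whenever $V\le V^*$. Initially $hi\cdot d>V^*$, by (7) and part 3 of Lemma 5.1, and this remains true throughout.

Also, some set produced has value at least $\Psi_{lo\cdot d}(\emptyset)-6d$. For $lo=0$ the empty set does, and otherwise the passed test guarantees it. At termination $lo\cdot d>V^*-d$, so the output satisfies
$$g(S)\ge\Psi_{V^*}(\emptyset)-8d\ge(1-1/e)f(\mathrm{OPT})-8d_{\min}.$$
The last step uses (7) and part 4 of Lemma 5.1. By (3), $d_{\min}=\tilde O(E(r)/\varepsilon)$. ∎

Since $E(r)\le2^{3/2}E(k_*)$ for $k_*\le r<2k_*$, Theorem 4.1 follows.

## C Proofs from Section 6

**Proof of Lemma 6.1.** Each of the $T$ steps makes $O(nT)$ queries. The vector $x_T-x_0$ is an average of points of $\mathcal P$, so $\langle\bar c,q\rangle\le1$. Rounding preserves this cost and leaves at most one fractional coordinate. The support is therefore admissible. ∎

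### C.1 Privacy Analysis

**Proof of Lemma 6.2.** Steps 1 and 4 are each $\varepsilon'$-DP, and Step 3 does not access the data. In Step 2, regard the sampled sets and the vectors $\ell_t$ as released. The sampled sets have zero privacy loss, because $x_t$ is determined by earlier releases.

Let $\psi=g_D-g_{D'}$, so $|\psi|\le1$. Write $R=R(x)=\{u:N_u\ge1\}$, where the $N_u$ are independent Poisson variables with means $x_u>0$. The variables $(N_u-x_u)/\sqrt{x_u}$ are orthonormal, and
$$\mathbb E[(N_u-x_u)\psi(R)]=x_u\,\mathbb E[\psi(R+u)-\psi(R)].$$
Bessel's inequality gives
$$\sum_ux_u\big(\partial_uF_D(x)-\partial_uF_{D'}(x)\big)^2\le\mathbb E\,\psi(R)^2\le1.$$

By Hoeffding's inequality, with probability at least $1-\delta/2$, every $\tilde\nabla_{t,u}-\tilde\nabla'_{t,u}$ is within $(2n)^{-1/2}$ of its conditional mean. Since $\|x_t\|_1\le2n$, we then have $\sum_ux_{t,u}(\tilde\nabla_{t,u}-\tilde\nabla'_{t,u})^2\le4$ for all $t$. The Gaussian release $\ell_t$ consequently satisfies
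$$\ln\mathbb E_te^{\lambda X_t}=\frac{\lambda(\lambda+1)}2\sum_u\frac{w_t^2(\tilde\nabla_{t,u}-\tilde\nabla'_{t,u})^2}{T^2v_{t,u}}\le\frac{4\lambda^2}{T\sigma^2}.$$
With $\lambda=2\ln(2/\delta)/\varepsilon'$, the sum over $t$ is at most $\ln2$. By Lemma 3.1, Step 2 is $(\varepsilon',\delta)$-DP. ∎

### C.2 Utility Analysis

**Proof of Lemma 6.3.** Take the guess of Lemma 5.1, and assume that no singleton is worth more than $\mathrm{OPT}$. Except with probability $e^{-\Lambda}$, (7) holds with the present $d_{\min}$. Condition on this. Then $V^*$ and all marginal gains of $g$ are at most $W:=601rd$.

*Noise.* Let $\Sigma=\sum_t\langle y_t,v_t\rangle$. Since $y_{t,u}/(Tx_{t,u})\le\ln(x_{t,u}/x_{t-1,u})$,
$$\Sigma\le\sigma^2n\ln(T+1)\le\sigma^2n\Lambda.$$
With probability at least $1-\delta/4$, the following hold for all $t$ and $u$:
$$|\xi_{t,u}|\le\sqrt{\Lambda v_{t,u}},\qquad|\tilde\nabla_{t,u}-\partial_uF(x_t)|\le d/n,\tag{10}$$
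$$\sum_t(\xi_{t,u}+\eta v_{t,u})\ge-\Lambda/\eta,\qquad\sum_t\langle y_t,\xi_t\rangle\le\eta\Sigma+\Lambda/\eta.\tag{11}$$
The bounds (10) follow from the Gaussian tail bound and Hoeffding's inequality. For (11), apply Markov's inequality to the mean-one variables
$$\exp\Big(-\eta\sum_t\xi_{t,u}-\frac{\eta^2}2\sum_tv_{t,u}\Big)\quad\text{and}\quad\exp\Big(\eta\sum_t\langle y_t,\xi_t\rangle-\frac{\eta^2}2\sum_{t,u}y_{t,u}^2v_{t,u}\Big).$$

*Regret.* We have $v_{t,u}\le\sigma^2$. Since $d\ge d_{\min}$ and $r\le2n$, we also have $\eta\sigma\sqrt\Lambda\le1/4$. Finally, $\eta W/T\le1/2$. So (10) implies
$$\eta|\ell_{t,u}|\le1,\qquad\ell_{t,u}^2\le2W^2/T^2+8\Lambda v_{t,u}.$$
Projection onto $\mathcal P$ does not increase the divergence from $z\in\mathcal P$. Using $e^x\le1+x+x^2$,
$$\mathrm{KL}(z\|y_{t+1})\le\mathrm{KL}(z\|y_t)-\eta\langle z-y_t,\ell_t\rangle+\eta^2\sum_uy_{t,u}\ell_{t,u}^2.$$
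Also $\mathrm{KL}(z\|y_1)\le r\ln n+1\le\eta d$. Summing over $t$ and applying (11) gives
$$\sum_t\frac{w_t}T\langle z-y_t,\tilde\nabla_t\rangle\le3d+\frac{2\eta nW^2}T+10\eta\Lambda\Sigma\le5d.$$
The last two terms are at most $d$ each, by the choices of $T$ and $d_{\min}$. By (10), replacing $\tilde\nabla_t$ with $\nabla F(x_t)$ raises the bound to at most $6d$.

*Continuous greedy.* Let $G_t=V^*-F(x_t)$. The gradient of $F$ is coordinatewise non-increasing, so $F(x_t)-F(x_{t-1})\ge\langle y_t,\nabla F(x_t)\rangle/T$. Part 2 of Lemma 5.1 gives $\langle z,\nabla F(x_t)\rangle\ge G_t$. Hence
$$(1+1/T)G_t\le G_{t-1}+\langle z-y_t,\nabla F(x_t)\rangle/T.$$
Multiply by $w_t$ and sum. Using $F(x_0)\ge g(\emptyset)$ and $(1+1/T)^{-T}\le(1+1/T)/e$, we get
$$G_T\le(1+1/T)^{-T}\big(V^*-g(\emptyset)\big)+6d\le\big(V^*-g(\emptyset)\big)/e+7d.$$
Removing $x_0$ costs at most $nW/T\le d$. So $F^*:=F(x_T-x_0)$ is at least $\Psi_{V^*}(\emptyset)-8d$.

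*Rounding.* The multilinear extension of $g$ has value $F^*$ at $q$. By submodularity, it is convex along each rounding direction. By Jensen's inequality and monotonicity, each rounded set has expected value at least $F^*$.

All values lie in $[g(\emptyset),g(\emptyset)+nW]$. A rounded set therefore has value at least $F^*-d$ with probability at least $d/(nW)=1/(601nr)$. Except with probability $O(Te^{-\Lambda})$, one of the $T$ sets does so and RNM loses at most $d$.

Altogether, with probability at least $3/4$,
$$g(S)\ge\Psi_{V^*}(\emptyset)-10d\ge(1-1/e)f(\mathrm{OPT})-10d_{\min},$$
by (7) and part 4 of Lemma 5.1. Since $d_{\min}=\tilde O(\sqrt{nr}/\varepsilon)$, the lemma follows, and with it Theorem 4.2. ∎
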